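# Interpolating between Detector-Based and Detector-Free Matching via Repeated Reweighting: Optimal Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector must choose the keypoints of an image without seeing the other image. This paper determines the worst-case cost of that restriction when a reweighted Transformer is to reproduce its own dense output. We let each image reselect $n$ weighted keypoints in $r$ rounds, so that $r=1$ is detector-based matching. For every fixed matcher with softmax or linear attention, ReLU or analytic token-wise layers, and input tokens in $[0,1]^d$, we achieve error $n^{-r(1/2+3/(2d))}$ up to logarithmic factors. We construct a ReLU matcher for which this exponent is optimal for every $r$ below its depth, when keypoints are exchanged with logarithmic precision. For matchers of depth $L$ with bounded width, activations and layer Lipschitz constants, the worst-case number of keypoints for a small constant error is $2^{\Theta(L/r)}$. This holds up to factors polynomial in $L$, at polynomial precision. A detector can therefore need exponentially many keypoints where selection with both images in view needs polynomially many. All bounds are independent of the image resolution, and no network parameter is changed.

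## I. Introduction

Learned image matching follows two paradigms. Detector-based methods [2], [3] extract keypoints from each image separately and pass them to a Transformer. Detector-free methods [4] pass the whole feature maps. Fan and Lang [1] connected the two by attaching probability weights to the tokens. They proved that a matcher applied to more and more independently sampled keypoints converges to a reweighted dense matcher. They also trained a score head that prunes and reweights the features of a frozen LoFTR.

Their theorems concern infinitely many keypoints, whereas the purpose of sparse matching is to use few. How closely can $n$ well-chosen weighted keypoints reproduce the dense network? The difficulty is that a detector, including the score head of [1], sees only one image. After the first cross-attention layer, the keys and values of its tokens depend on the other image. One set of keypoints must serve all layers and all possible partners.

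We study this question as the first case of a hierarchy. After a sparse match, each image may look at the keypoints of the other and select again. One round is a detector. With many rounds, the selection approaches that of a method which sees both feature maps. We find that each round multiplies the error by the rate of the best detector, and that in the worst case no method does better.

The upper bounds use the previous sparse match as a pilot. New weights are chosen to reproduce the attention statistics under the pilot, so the remaining error is proportional to the error of the pilot. The sharp exponent needs a further step. The difference between two nearby ReLU networks, divided by their distance, has steep ramps, so a one-round bound cannot simply be rescaled. We move weight only within groups of tokens on which these ramps vary little. The lower bound uses a cross-attention layer that passes a pointer back and forth between the images at shrinking scales.

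The contributions are the following, with $\alpha=\frac12+\frac3{2d}$.

- For every fixed matcher in the class of Section III-A, $r$ rounds give error $n^{-r\alpha}$ up to logarithmic factors, deterministically and on all image pairs (Theorem 1).
- For matchers of depth $L$ with uniformly bounded layers, an explicit randomized procedure reaches constant expected error with $L^{O(1)}2^{O(L/r)}$ keypoints (Theorem 2).
- One ReLU cross-attention layer, repeated $L$ times, gives matching lower bounds for all $r<L$ (Theorem 3 and Corollary 1). They apply to arbitrary messages of bounded length, and hence to any learned selection rule that exchanges keypoints with finite precision.

## II. Related Work

### A. Keypoint Selection in Matching

SuperGlue [2] matches separately detected keypoints. LightGlue [3] adds pruning that uses information from both images. LoFTR [4] removes the detector. Recent systems explore intermediate designs, such as sparse-to-dense matching [5] and pair-conditioned keypoint scores [6]. We take the reweighted attention and matching functions from [1], where convergence is proved without a rate.

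### B. Compression of Attention

Bohbot et al. [7] bound the error of randomly sampled tokens, with rate $n^{-1/2}$ on compact domains, and extend their analysis to several layers. Better subsets for one attention layer are obtained by discrepancy methods [8], [9] and by low-rank reweighting [10]. Haverbeck et al. [11] prove a sharp separation between query-aware and query-agnostic compression of one head. This is the closest analogue of our two extreme cases. In [8]–[11], the keys and values are known when the subset is chosen. In a matcher they depend on the unseen image, and this dependence determines our rates.

### C. Discrepancy and Rounds of Communication

The exponent $\alpha$ is known from the approximation of zonoids, or equivalently of averages of single ReLU units [12]–[14]. For $r=1$, Theorem 1 extends that rate, up to logarithms, to deep attention networks. Its proof follows the repeated thinning strategy of Matoušek [13] and Siegel [14]. It also uses the reweighting argument of Chazelle and Welzl [15] and the balanced sampling step of Deville and Tillé [16].

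Improving a pilot estimate by a fixed factor per round is familiar from distributed inference [17] and parareal methods [18]. Gopalan et al. [19] show that a second round improves the communication cost of estimating a bilinear functional of two distributions from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. Our lower bound combines a Fourier estimate of the kind used in discrepancy theory [20] with pointer chasing [21], [22]. Pointer chasing and related problems have been used to limit what Transformers can compute [23], [24]. Here it limits how far their inputs can be compressed. To our knowledge, the exponent $r\alpha$ and the trade-off $2^{\Theta(L/r)}$ are new.

## III. Methodology

We first define matchers and selection rules, and then state the upper and lower bounds. All proofs are in the Appendix.

### A. Preliminaries

Input tokens lie in $X=[0,1]^d$. A *weighted set* is a finitely supported probability measure on $X$. An image $I\in\{A,B\}$ is a weighted set $\mu_I$ with any number of atoms: its features and their probabilities, as in [1]. We write $\nu(f)=\int f\,d\nu$. Unless marked otherwise, norms are maximum norms and logarithms are binary.

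A *token-wise map* is a finite feed-forward circuit defined on a compact box. Each gate is a ReLU, or is real-analytic on a neighborhood of a compact box that contains all its possible inputs. This covers affine maps, GELU, rotary embeddings and LayerNorm with a positive stabilizer. It also covers $\mathrm{elu}(t)+1=\mathrm{ReLU}(t)+e^{-\mathrm{ReLU}(-t)}$.

**Definition 1.** A *matcher* of depth $L$ has compact state boxes $Z_0,\dots,Z_L$ and a token-wise embedding $E:X\to Z_0$. Each head of layer $\ell$ has token-wise maps $q,k,v$ on $Z_{\ell-1}$ and a kernel $\kappa(u,w)=e^{\langle u,w\rangle}$ or $\kappa(u,w)=\langle u,w\rangle$. On a pair $\nu=(\nu_A,\nu_B)$ of weighted sets, the states are $z_0^I=E$ and

$$
\begin{aligned}
S(x)&=\int\kappa\big(q(z^I_{\ell-1}(x)),k(z^J_{\ell-1}(y))\big)\,v(z^J_{\ell-1}(y))\,d\nu_J(y),\\
z^I_\ell(x)&=\Phi_\ell\big(z^I_{\ell-1}(x),S_1(x),\dots,S_H(x)\big).
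\end{aligned}\tag{1}
$$

Here $S_1,\dots,S_H$ are the heads of the layer. The source $J$ is $I$ for a self-attention head and the other image for a cross-attention head. The token-wise map $\Phi_\ell$ sends $Z_{\ell-1}\times Y_1\times\dots\times Y_H$ to $Z_\ell$, where the box $Y_h$ contains all values $\kappa(q(z),k(z'))v(z')$ of head $h$.

The matcher is *$\Lambda$-regular*, for $\Lambda\ge1$, if $H$ and the dimensions of inputs, states, keys and values are at most $\Lambda$, and all maps $E,q,k,v,\Phi_\ell$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz.

Every matcher is $\Lambda$-regular for some $\Lambda$. The maps may depend on $I$, which we suppress. If the kernel is positive and one coordinate of $v$ equals $1$, then $\Phi_\ell$ can divide by the corresponding coordinate of $S$. This gives the reweighted softmax and linear attention of [1].

The normalizers of dual-softmax, and each half-step of the Sinkhorn algorithm with a dustbin, also have the form (1). Dual-softmax or a fixed number of Sinkhorn steps can therefore be appended as layers. The assignment of a pair $(x,y)$, divided by the weights of $x$ and $y$, is then a Lipschitz function of their final states.

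We compare a sparse pair $\nu$ with the dense pair $\mu$ through

$$
\mathrm{Err}=\max_I\ \sup_{x\in X}\big|z^I_L(x;\nu)-z^I_L(x;\mu)\big|.
$$

### B. Selection in Rounds

One real weight could encode a whole image, so exchanged keypoints must have finite precision. The *$p$-bit rounding* $\tilde\nu$ of a set $\nu$ with at most $n$ atoms rounds all coordinates, and all weights but one, down to multiples of $2^{-p}$. The last weight restores total mass one. This takes at most $n(d+1)(p+1)$ bits. If $f$ is bounded by $M$ and $M$-Lipschitz, then

$$
|(\tilde\nu-\nu)(f)|\le 3nM2^{-p}.\tag{2}
$$

**Definition 2.** An *$r$-round selector* with budget $n$ and precision $p$ works as follows. In round $j$, each image $I$ chooses a weighted set $\nu_I^j$ on at most $n$ atoms of $\mu_I$. The choice may depend on $\mu_I$, on a shared random seed, and on the $p$-bit roundings of the sets from earlier rounds. The matcher is run on $(\nu_A^r,\nu_B^r)$. A *detector* is a one-round selector.

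Precision plays no role for a detector.

### C. Accuracy for a Fixed Matcher

Recall that $\alpha=\frac12+\frac3{2d}$.

**Theorem 1.** For every matcher and every $r\ge1$ there is a constant $C$ with the following property. For each $n\ge2$, some deterministic $r$-round selector with budget $n$ and precision at most $C\log n$ satisfies

$$
\mathrm{Err}\le C(\log n)^C\,n^{-r\alpha}
$$

on every pair of images.

For $r=1$, each image thus has one keypoint set that works with all partners. Independent sampling has error of order $n^{-1/2}$ even for a matcher that only averages its tokens. A detector improves on this by $n^{-3/(2d)}$, and a second round squares the rate.

### D. Dependence on Depth

The constant in Theorem 1 depends on the whole network. The next result tracks the depth and uses a simpler selector. Starting from an arbitrary pilot, it repeats three steps.

1. Pass every dense token through the pilot as a query only.
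2. Randomly thin each image to at most $n$ tokens, exactly preserving the low-order moments of the resulting keys and values in all layers.
3. Run the matcher on the rounded keypoints. Their keys, values and weights form the next pilot.

**Theorem 2.** Let the matcher be $\Lambda$-regular of depth $L$. Let $r\ge1$, $0<\tau\le\frac12$ and $\lambda=L+\log(1/\tau)$. With budget

$$
n=\lambda^{O(1)}\,2^{O(\lambda/r)}
$$

and precision $O(\lambda)$, the $r$-round selector above satisfies $\mathbb E\,\mathrm{Err}\le\tau$ on every pair of images. The implied constants depend only on $\Lambda$.

For comparison, Carathéodory's theorem handles two easier cases.

**Proposition 1.**

(a) In the setting of Theorem 2, suppose that the selection may use both images in full. Then $\lambda^{O(1)}$ keypoints give $\mathrm{Err}\le\tau$. If all heads are linear, $O(L)$ keypoints give $\mathrm{Err}=0$.

(b) A fixed matcher without ReLU gates has a detector with $\mathrm{Err}\le\exp(-n^c)$ for some $c>0$ and all large $n$.

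### E. Limits of Selection

We prove the lower bound in a more permissive model. In an *$r$-round protocol with $b$-bit messages*, both images simultaneously publish $b$ bits in each round. A message is any function of the sender's image, the earlier messages and a shared seed. The output is any function of the messages and the seed.

**Theorem 3.** Fix $d\ge1$ and either of the two kernels. There are constants $\Lambda,c>0$, an embedding, and one normalized cross-attention layer with a ReLU feed-forward part, with the following properties. The matcher $\mathcal M_L$ that repeats this layer $L$ times is $\Lambda$-regular. On every input, one coordinate of its final state has a common value $t_I$ at all tokens of image $I$.

For all $1\le r<L$ and $b\ge1$, every $r$-round protocol with $b$-bit messages has an image pair on which, with probability at least $1/3$, its estimate of $(t_A,t_B)$ is wrong by at least

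$$
\min\Big\{1,\ 2^L\Big(\frac{c}{(r^5b)^{\alpha}}\Big)^{r}\Big\}.\tag{3}
$$

These images have $O_d(r^5b)$ tokens. The bound persists if the output may also use one image in full, namely $B$ for odd $r$ and $A$ for even $r$.

**Corollary 1.** Consider $r$-round selectors for $\mathcal M_L$, with $r<L$.

(a) Fix $L$. Every selector with budget $n$ and precision $O(\log n)$ has worst-case expected error $\Omega\big((n\log n)^{-r\alpha}\big)$.

(b) A selector with precision $p$ and expected error below $1/6$ on all pairs needs

$$
n\ge \frac{c_d\,2^{L/(\alpha r)}}{r^5(p+L)}.
$$

For detectors one may take $p=0$.

## IV. Analysis

### A. The Cost of a Detector

Table I collects the results.

**Table I.** Worst-case rates. Logarithmic factors are omitted in the middle column and factors polynomial in $L$ in the exponential entries.

| Selection | Error for a fixed matcher | Keypoints for small constant error, $\Lambda$-regular depth $L$ |
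|---|---|---|
| Detector | $n^{-\alpha}$ | $2^{\Theta(L)}$ |
| $r$ rounds, $r<L$ | $n^{-r\alpha}$ | $2^{\Theta(L/r)}$ |
| Both images known | at most $\exp(-n^c)$ | $L^{O(1)}$ |

The gap is clearest for linear attention, which is the type used in LoFTR. For that version of $\mathcal M_L$, every image pair has $O(L)$ weighted keypoints that reproduce the dense states exactly. Yet every detector needs $2^{\Omega(L)}$ keypoints for constant error. A good sparse set always exists, but it cannot be identified from one image. In the worst case, a polynomial budget is attainable exactly when $r=\Omega(L/\log L)$.

### B. The Role of Weights

The rates for $r\ge2$ are faster than $1/n$, and they cannot be reached with equal weights. Take a matcher that averages the coordinate $x_1$. Take an image with mass $1/(2n)$ at $x_1=1$ and the rest at $x_1=0$. An equally weighted selection of at most $n$ tokens has mean $0$ or at least $1/n$. Its error is therefore at least $1/(2n)$, for any number of rounds.

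### C. Scope

The results measure agreement with the dense network, not pose accuracy. They do not cover discontinuous steps such as match thresholding. The lower bounds use a constructed network and constructed token sets, and make no claim about a particular trained model on natural images. The selector of Theorem 1 has large constants and is not claimed to be efficient. On images with $N$ tokens, a round of the selector of Theorem 2 uses $O(LNn)$ kernel evaluations and $O(N)$ linear systems of size $\lambda^{O(1)}$. We report no experiments.

## V. Conclusion

We have determined the worst-case exponents for reproducing a dense Transformer matcher from reweighted keypoints. The best detector attains the exponent $\frac12+\frac3{2d}$, and $r$ rounds of selection multiply it by $r$, as long as $r$ is below the depth. For deep matchers with uniformly bounded layers, $r$ rounds reduce the keypoint budget from $2^{\Theta(L)}$ to $2^{\Theta(L/r)}$, up to polynomial factors. Detector-based and detector-free selection are thus the two ends of one trade-off between keypoints and interaction.

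## Appendix A: Contexts and Thinning

In this appendix, constants $C$ depend only on $\Lambda$.

Take a head of layer $\ell$, a value coordinate $i$ and a multi-index $\beta$. For a linear head we allow only $|\beta|=1$. Define the *statistic*

$$
\psi_{\beta,i}(z)=\big(k(z)/2\Lambda\big)^\beta v_i(z).
$$

Let $\Psi_\ell$ be the set of all statistics of layer $\ell$. They are $C$-Lipschitz and satisfy $|\psi_{\beta,i}|\le\Lambda2^{-|\beta|}$. For $\eta\le\frac12$, call a statistic *$\eta$-large* if $\Lambda2^{-|\beta|}>\eta$. Each layer has at most $C\log^C(1/\eta)$ of these.

A *context* $\theta$ is an array $\theta^J_\ell(\psi)=\pi^J_\ell(\psi)$, indexed by $J$, $\ell$ and $\psi\in\Psi_\ell$, where each $\pi^J_\ell$ is a probability measure on $Z_{\ell-1}$. Any two contexts are within distance $2\Lambda$. A head that attends to $\pi_\ell^J$ maps a query $u$ to

$$
S_\theta(u)_i=\sum_\beta\frac{(2\Lambda u)^\beta}{\beta!}\,\theta^J_\ell(\psi_{\beta,i}).\tag{4}
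$$

On $|u|\le\Lambda+1$, the $C^2$ norm of $S_\theta$ is at most $C$, and that of $S_\theta-S_{\theta'}$ is at most $C\|\theta-\theta'\|$.

Using (4) for the heads in (1) defines states $z^I_\ell(x;\theta)$. Each head output is an average of points of its box, so these states are well defined. For $\psi\in\Psi_\ell$, put

$$
f^J_{\theta,\psi}(x)=\psi\big(z^J_{\ell-1}(x;\theta)\big).
$$

Running the matcher on $\nu$ produces a context $\theta(\nu)$, whose entries are $\nu_J(f^J_{\theta(\nu),\psi})$.

**Lemma 1.** Every $f^J_{\theta,\psi}$ is $C^L$-Lipschitz. For two pairs $\mu,\nu$, let $s_\ell$ be the largest difference between their states after layer $\ell$, and let

$$
\varepsilon_\ell=\sup_{J,\ \psi\in\Psi_\ell}\big|(\nu_J-\mu_J)(f^J_{\theta(\mu),\psi})\big|.
$$

Then $s_0=0$ and $s_\ell\le C(s_{\ell-1}+\varepsilon_\ell)$. Both $s_L$ and $\|\theta(\nu)-\theta(\mu)\|$ are at most $C^L\max_\ell\varepsilon_\ell$.

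*Proof.* For a fixed context, each layer is $C$-Lipschitz by (4). This gives the first claim. An entry of $\theta(\nu)-\theta(\mu)$ in layer $\ell$ equals

$$
\nu_J\big(f^J_{\theta(\nu),\psi}-f^J_{\theta(\mu),\psi}\big)+(\nu_J-\mu_J)\big(f^J_{\theta(\mu),\psi}\big).
$$

Its size is at most $Cs_{\ell-1}+\varepsilon_\ell$. The recursion follows from (4) and the Lipschitz bounds on $q$ and $\Phi_\ell$. Iterating gives the last claim. ∎

We now define *thinning*. Let $V$ be a space of functions on $X$ that contains the constants and has dimension less than $K$. Let $n\ge4K$, and start from $\nu=\mu$.

While $\nu$ has $N>n$ atoms, perform the following *stage*. At least $N/2$ atoms are *light*, meaning that their weight is at most $2/N$. By any rule, choose at least $N/(16K)$ disjoint *blocks* of $K$ light atoms each.

On each block $T$, choose a nonzero signed measure $\omega$ that annihilates $V$. It has both signs, because $\omega(1)=0$. Let $t_+,t_->0$ be maximal with $\nu+t_+\omega\ge0$ and $\nu-t_-\omega\ge0$. Independently for each block, add $t_+\omega$ with probability $t_-/(t_++t_-)$, and add $-t_-\omega$ otherwise. This step has mean zero and removes at least one atom.

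Write $\mathrm{dist}_T(f)=\inf_{g\in V}\max_T|f-g|$.

**Lemma 2.** Suppose that every possible stage satisfies

$$
\Big(\frac{4K}{N}\Big)^2\sum_T\mathrm{dist}_T(f)^2\le\frac{\sigma^2n}{N}.
$$

Then, for the final $\nu$, the variable $(\nu-\mu)(f)$ is centered and sub-Gaussian with variance proxy $32K\sigma^2$. In particular, for any block rule, if $f$ is uniformly within $D$ of $V$, then $\mathbb E|(\nu-\mu)(f)|^2\le512K^2D^2/n$.

*Proof.* The step on $T$ changes $\nu(f)$ by a martingale difference of size at most $2\nu(T)\,\mathrm{dist}_T(f)\le(4K/N)\,\mathrm{dist}_T(f)$. At most $16K$ stages begin with $N\in(2^in,2^{i+1}n]$. Hence the sum of $n/N$ over all stages is at most $32K$. Hoeffding's lemma, applied step by step, gives the first claim. A stage has at most $N/K$ blocks, so the second claim follows with $\sigma^2=16KD^2/n$. ∎

## Appendix B: Proof of Theorem 1

Here constants may depend on the matcher and on $r$. We may assume that $n$ is large, since the states are bounded. We work with one image at a time and omit its superscript. A polynomial $P$ *crosses* a set if $P>0$ at one of its points and $P\le0$ at another.

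### Blocks with Few Crossings

We use two classical counts for real polynomials of degree at most $\Delta\ge1$ on $\mathbb R^d$. Put $K=\binom{\Delta+d}{d}+1$.

- The sets $\{P>0\}$ cut out at most $(N+1)^K$ subsets of any $N$ points [25].
- For any $s$ such polynomials, the pattern $(\mathbf 1[P_i(x)>0])_{i\le s}$ takes at most $(C_ds\Delta)^d$ values [26].

The next lemma is a block version of the argument in [15].

**Lemma 3.** Let $N\ge CK^{d+1}$. Any set of between $N/2$ and $N$ points in $\mathbb R^d$ contains $m=\lfloor N/(4K)\rfloor$ disjoint blocks of size $K$, such that each polynomial of degree at most $\Delta$ crosses at most

$$
\Gamma=CK^2N^{1-1/d}\log N
$$

of them.

*Proof.* Keep one polynomial for each subset that can be cut out, and give it weight one. Let $s\ge1$ be the largest integer with $(C_ds\Delta)^d\le N/(4K)$. Since $\Delta\le K$, we have $1/s\le CK^2N^{-1/d}$.

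Choose the blocks one at a time. At least $N/4$ points are always unused. Sample $s$ polynomials independently, in proportion to their weights. Consider a pair of points that one sample crosses with probability above $3\ln N/s$. All $s$ samples miss it with probability at most $N^{-3}$. Some outcome therefore crosses every such pair.

For that outcome, some $K$ unused points share a pattern. Take them as the next block. The polynomials that cross it carry at most a fraction $3K\ln N/s$ of the total weight. Double their weights.

At the end, the total weight is at most $(N+1)^K\exp(3Km\ln N/s)$. A polynomial that crosses $j$ blocks has weight $2^j$. Taking logarithms gives $j\le\Gamma$. ∎

### Piecewise Polynomial Approximation

Fix a context and unroll the computation of the states, queries, keys and values of a token $x$. This is a circuit of bounded size. Its gates are ReLUs, fixed analytic functions and the heads (4). Call the input coordinates and gate outputs *wires*. By induction over the gates, there is $M$ such that every wire is $M$-Lipschitz in $x$ and in $\theta$.

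**Lemma 4.** Let $\eta$ be sufficiently small and $\Delta=\lceil C\log^C(1/\eta)\rceil$. Each context $\theta$ has a family $\mathcal P_\theta$ of at most $C$ polynomials of degree at most $\Delta$ with the following property. On each class of points of $X$ with a common pattern under $\mathcal P_\theta$, every wire and every $f_{\theta,\psi}$ is within $\eta$ of a polynomial of degree at most $\Delta$. If there are no ReLU gates, $\mathcal P_\theta$ is empty.

*Proof.* A function analytic near a compact box can be approximated within $\eta'$ on a slightly larger box by a polynomial of degree $O(\log(1/\eta'))$. This is Bernstein's classical estimate, obtained by truncating the Chebyshev series. For the heads, truncating (4) gives the same bound uniformly in $\theta$.

Replace every gate other than a ReLU by such a polynomial. The original gates are Lipschitz on the larger boxes. By induction, all wires change by at most $C\eta'$ and remain in those boxes. Take $\eta'=\eta/C$ with $C$ large.

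For each assignment of on or off to the ReLU gates, every new wire becomes a polynomial of degree $\log^{O(1)}(1/\eta)$. Let $\mathcal P_\theta$ consist of the ReLU inputs under all assignments. By induction over the gates, the pattern of a point determines its actual assignment. This proves the claim for wires.

A statistic that is not $\eta$-large is within $\eta$ of zero. An $\eta$-large statistic is a monomial of degree $O(\log(1/\eta))$ in the key and value wires. These monomials are uniformly Lipschitz on $|k|,|v|\le\frac32\Lambda$. Substituting the new wires completes the proof. ∎

### One Round

Set $\eta=n^{-r\alpha}$. Then $\Delta$ and $K$ are at most $(\log n)^C$.

**Lemma 5.** For every weighted set $\mu$, context $\theta_0$ and $\delta>0$, there is a weighted set $\nu$ on at most $n$ atoms of $\mu$ such that

$$
|(\nu-\mu)(f_{\theta,\psi})|\le(\log n)^C\,(\delta n^{-\alpha}+\eta)
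$$

for all statistics $\psi$ and all contexts $\theta$ with $\|\theta-\theta_0\|\le\delta$.

*Proof.* We thin with $V$ equal to the polynomials of degree at most $\Delta$. Let $\mathrm{clip}$ denote truncation to $[-M\delta,M\delta]$, and let $\mathrm{osc}_T$ denote the maximum minus the minimum on $T$.

*Step 1: choice of blocks.* In a stage with $N$ atoms, apply Lemma 3 to the light atoms. This gives $m\ge N/(8K)$ blocks. Put $h=C_1\Gamma/m$ for a large constant $C_1$. Call a block $T$ *good* if:

(i) no member of $\mathcal P_{\theta_0}$ crosses $T$;

(ii) $T$ has diameter at most $h$;

(iii) $\mathrm{osc}_T\,\mathrm{clip}(g(\cdot;\theta_0))\le\delta h+2\eta$ for every ReLU input $g$.

At most $C\Gamma$ blocks violate (i). For any $P\in V$,

$$
\sum_T\mathrm{osc}_T\,\mathrm{clip}(P)=\int_{-M\delta}^{M\delta}\#\{T:\ P-s\text{ crosses }T\}\,ds\le2M\delta\Gamma.\tag{5}
$$

In the same way, $\sum_T\mathrm{osc}_T\,x_i\le\Gamma$. Thus at most $d\Gamma/h$ blocks violate (ii).

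On a block that satisfies (i), each $g(\cdot;\theta_0)$ is within $\eta$ of one of at most $C$ fixed polynomials. By (5), at most $C\Gamma/h$ such blocks violate (iii).

The number of bad blocks is therefore at most $C\Gamma+Cm/C_1$. As $n\to\infty$, the ratio $\Gamma/m$ tends to zero uniformly in $N>n$. Hence at least $m/2\ge N/(16K)$ blocks are good. We use only the good blocks. This choice does not depend on $\theta$.

*Step 2: differences vary little on good blocks.* Let $\|\theta-\theta_0\|\le\delta$ and let $T$ be good. We claim that every wire $w$ satisfies

$$
\mathrm{osc}_T\big(w(\cdot;\theta)-w(\cdot;\theta_0)\big)\le C(\delta h+\eta).\tag{6}
$$

For the input coordinates the difference is zero. Suppose that (6) holds for the inputs of a gate. Denote these inputs by $g$ under $\theta_0$ and by $g+e$ under $\theta$, so that $|e|\le M\delta$.

For a ReLU gate,

$$
\mathrm{ReLU}(g+e)-\mathrm{ReLU}(g)=\mathrm{ReLU}(\mathrm{clip}(g)+e)-\mathrm{ReLU}(\mathrm{clip}(g)).
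$$

Indeed, both sides equal $e$ when $g\ge M\delta$, and both vanish when $g\le-M\delta$. The oscillation is thus at most $2\,\mathrm{osc}_T\,\mathrm{clip}(g)+\mathrm{osc}_T\,e$, and (iii) gives (6).

For any other gate $F_\theta$, the difference of the outputs is

$$
(F_\theta-F_{\theta_0})(g+e)+\Big(\int_0^1DF_{\theta_0}(g+se)\,ds\Big)e.
$$

The map $F_\theta-F_{\theta_0}$ is zero for a fixed gate and $C\delta$-Lipschitz for a head. By (ii), both $g$ and $g+e$ oscillate by at most $Mh$. So the first term oscillates by at most $C\delta h$. The integral is bounded by $C$ and oscillates by at most $Ch$. So the second term oscillates by at most $C\delta h+C\,\mathrm{osc}_T\,e$. This proves (6).

The monomials that define the statistics have uniformly bounded $C^2$ norms on $|k|,|v|\le\Lambda$. Treating them as final gates extends (6) to every $f_{\theta,\psi}$.

*Step 3: variance.* By (i), $\mathrm{dist}_T(f_{\theta_0,\psi})\le\eta$. With (6), this gives $\mathrm{dist}_T(f_{\theta,\psi})\le C(\delta h+\eta)$ on every good block. At most $C\Gamma$ blocks are crossed by $\mathcal P_\theta$. On all others, Lemma 4 gives $\mathrm{dist}_T(f_{\theta,\psi})\le\eta$. Therefore

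$$
\begin{aligned}
\Big(\frac{4K}N\Big)^2\sum_T\mathrm{dist}_T(f_{\theta,\psi})^2
&\le\frac{CK^2}{N^2}\big(\Gamma\delta^2h^2+m\eta^2\big)\\
&\le\frac{C}{N}\big(K^{10}(\log N)^3N^{-3/d}\delta^2+K\eta^2\big).
\end{aligned}
$$

The function $(\log N)^3N^{-3/d}$ decreases for large $N$, and $2\alpha=1+3/d$. By Lemma 2, $(\nu-\mu)(f_{\theta,\psi})$ is sub-Gaussian with variance proxy at most $(\log n)^C(\delta n^{-\alpha}+\eta)^2$.

*Step 4: all contexts at once.* A context has at most $(\log n)^C$ entries that belong to $\eta$-large statistics. Divide their range into cells of side $\eta$. From each cell that contains a context within $\delta$ of $\theta_0$, choose one such context. This gives a $2\eta$-net of size at most $\exp((\log n)^C)$.

By a union bound, some outcome of the thinning satisfies the stated inequality for all net points and all $\eta$-large statistics. Passing from a net point to a nearby context costs at most $C\eta$. Every other statistic has error at most $2\eta$. ∎

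### Iteration

Let $\theta^*=\theta(\mu_A,\mu_B)$. Fix any context $\theta_0$ and put $\delta_0=2\Lambda$. Suppose that before round $j$, both images know a context $\theta_{j-1}$ within $\delta_{j-1}$ of $\theta^*$. Each applies Lemma 5 with this context and radius. Let $\theta_j=\theta(\tilde\nu_A^j,\tilde\nu_B^j)$, which both can compute.

By (2), rounding at precision $C\log n$ adds at most $\eta$ to each $\varepsilon_\ell$. Lemma 1 then bounds both $\|\theta_j-\theta^*\|$ and the error of $(\nu_A^j,\nu_B^j)$ by

$$
\delta_j=(\log n)^C(\delta_{j-1}n^{-\alpha}+\eta).
$$

These radii do not depend on the images. After $r$ rounds, $\delta_r\le(\log n)^{C'}n^{-r\alpha}$. ∎

## Appendix C: Proof of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Constants again depend only on $\Lambda$. Let $\theta^*$ be the dense context and $\theta_0$ any fixed context. The number $\eta\le\frac12$ is chosen below.

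In round $j$, image $I$ is thinned with an arbitrary block rule. The space $V$ is spanned by $1$ and the functions $f^I_{\theta_{j-1},\psi}$, for the $\eta$-large statistics of all layers. Let $K$ be the number of these statistics plus two, so $K\le CL\log^C(1/\eta)$. Let $\theta_j$ be the context of the rounded sets for $j<r$, and of the unrounded sets for $j=r$. By (2) and Lemma 1, precision $O(L+\log(n/\eta))$ changes the integral of each $f^I_{\theta^*,\psi}$ by at most $\eta$.

Let $s^j_\ell$ be the largest difference between the states under $\theta_j$ and $\theta^*$ after layer $\ell$. Condition on the earlier rounds. For $\eta$-large $\psi\in\Psi_\ell$, the function $f^I_{\theta^*,\psi}$ is within $Cs^{j-1}_{\ell-1}$ of $V$. Apply Lemma 2, and bound the maximum of these at most $2K$ errors by their Euclidean norm. The remaining statistics and the rounding add at most $3\eta$. Thus

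$$
\mathbb E\,\varepsilon_\ell\le\rho\,\mathbb Es^{j-1}_{\ell-1}+3\eta,\qquad\rho=CK^{3/2}n^{-1/2}.
$$

Lemma 1 gives a constant $C_2\ge1$ with

$$
\mathbb Es^j_\ell\le C_2\big(\mathbb Es^j_{\ell-1}+\rho\,\mathbb Es^{j-1}_{\ell-1}+\eta\big),
\qquad s^j_0=0,\quad s^0_\ell\le2\Lambda.
$$

If $\rho\le1$, induction on $\ell$, for all $j$ at once, yields

$$
\mathbb Es^j_\ell\le(3C_2)^\ell\,(2\Lambda\rho^j+\eta).
$$

The amplification by depth thus occurs only once, while the gain $\rho$ occurs in every round.

Take $\eta=\frac\tau2(3C_2)^{-L}$ and $n=\lceil CK^3(2\Lambda/\eta)^{2/r}\rceil$ with $C$ large. Then $n\ge4K$, $\rho\le1$ and $2\Lambda\rho^r\le\eta$. Hence $\mathbb Es^r_L\le\tau$. Since $\log(1/\eta)=O(\lambda)$, the budget and the precision are as stated. ∎

*Proof of Proposition 1.* Let $V$ be a finite-dimensional space that contains the constants. By Carathéodory's theorem, some weighted set on at most $\dim V$ atoms of $\mu_I$ has the same integrals as $\mu_I$ on $V$.

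For (a), use the space from the preceding proof with pilot $\theta^*$. Then $\varepsilon_\ell\le2\eta$, and Lemma 1 applies with $\eta=\tau C^{-L}/2$. If all heads are linear, there are only $O(L)$ statistics. Preserving all of them gives $\varepsilon_\ell=0$.

For (b), use the polynomials of degree at most $\Delta$ from Lemma 4. This space does not depend on the other image, has dimension $\log^{O(1)}(1/\eta)$, and gives $\varepsilon_\ell\le2\eta$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

Constants now depend only on $d$. We first store a table in an image, then state the pointer-chasing bound, and finally build a layer that follows pointers through the tables.

### Storing a Table

For an integer $R\ge1$, let $\mathcal G=\{0,\frac1R,\dots,\frac{R-1}R\}^d$. Let $\Omega=[-1,1]^{d-1}\times[-d-1,d+1]$. For $y\in\Omega$ and $u\in\mathcal G$, put

$$
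\rho_y(u)=\mathrm{ReLU}\big(\langle(1,y),(u,1)\rangle\big).
$$

**Lemma 6.** Let $\delta_0=cR^{-(d+3)/2}$ with $c$ small enough. For every $F:\mathcal G\to[-1,1]$, there is a signed measure $\sigma$ on $\Omega$, with at most $R^d+1$ atoms and total variation at most one, such that

$$
\int\rho_y(u)\,d\sigma(y)=\delta_0F(u)\qquad(u\in\mathcal G).
$$

*Proof.* By Carathéodory's theorem, it suffices to show that the convex hull of the vectors $\pm\rho_y$ contains $[-\delta_0,\delta_0]^{\mathcal G}$. Comparing support functions, we must show that every $a\in\mathbb R^{\mathcal G}$ satisfies

$$
Q:=\sup_{y\in\Omega}\Big|\sum_ua_u\rho_y(u)\Big|\ge\delta_0\|a\|_1.
$$

Write $y=(w',s)$ and $w=(1,w')$, and let $h=1/(3R)$. The second difference of the sum in $s$, with step $h$, is

$$
T(w',s)=\sum_ua_u\,\mathrm{ReLU}\big(h-|\langle w,u\rangle+s|\big).
$$

It vanishes for $|s|>d$, and $|T|\le4Q$ otherwise. Hence $\iint|T|^2\,ds\,dw'\le CQ^2$.

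Put $\hat a(\zeta)=\sum_ua_ue^{i\langle\zeta,u\rangle}$. The Fourier transform of $T$ in $s$, at frequency $\omega$, is

$$
h^2\Big(\frac{\sin(h\omega/2)}{h\omega/2}\Big)^2\hat a(\omega w).
$$

For $\omega\in[\pi R,3\pi R]$, the factor in front of $\hat a$ is at least $cR^{-2}$. On this range the substitution $\zeta=\omega w$ has Jacobian at most $CR^{d-1}$. Its image contains $[\pi R,3\pi R]\times[-\pi R,\pi R]^{d-1}$, which is a full period of $\hat a$. The identities of Plancherel and Parseval give

$$
Q^2\ge cR^{-4}R^{-(d-1)}R^d\|a\|_2^2\ge cR^{-3-d}\|a\|_1^2.\qquad∎
$$

### Pointer Chasing

The following is a simultaneous-message form of the standard bound [21], [22]. We include its proof.

Let $U_0,\dots,U_{r-1}$ be sets of size $m=2^{10}r^4b$, and let $U_r=\{\pm1\}$. Choose $u_0\in U_0$ and maps $\varphi_j:U_{j-1}\to U_j$ uniformly and independently. Put $u_j=\varphi_j(u_{j-1})$. Party $A$ holds the maps of odd index. Party $B$ holds $u_0$ and the maps of even index.

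**Lemma 7.** An $r$-round protocol with $b$-bit messages guesses $u_r$ with probability at most $2/3$. This holds even if the guess may use the input of the party that does not hold $\varphi_r$.

*Proof.* Fix the seed. Let $\Pi_j$ consist of the messages of rounds $1,\dots,j$ and the pointers $u_0,\dots,u_{j-1}$. Given $\Pi_{j-1}$, each new message is a function of one input. So is $u_{j-1}$, which is determined by the party that does not hold $\varphi_j$. By induction, the two inputs are independent given $\Pi_j$.

Let $e_j$ be the expected total variation distance between the law of $u_j$ given $\Pi_j$ and the uniform law. Then $e_0=0$.

Let $W$ consist of $\Pi_{j-1}$ and the round-$j$ message of the holder of $\varphi_j$. By the independence just shown, $\varphi_j$ has the same law given $\Pi_j$ as given $W$. Also, $W$ and $u_{j-1}$ are independent given $\Pi_{j-1}$. Let $D(W,u)\in[0,1]$ be the distance from uniform of the law of $\varphi_j(u)$ given $W$. Replacing the conditional law of $u_{j-1}$ by the uniform law gives

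$$
e_j=\mathbb E\,D(W,u_{j-1})\le e_{j-1}+\frac1m\sum_{u\in U_{j-1}}\mathbb E\,D(W,u).
$$

The values $\varphi_j(u)$ are independent. Their mutual informations with $W$ therefore sum to at most the entropy of $W$, which is at most $r(2b+\log m)$. The inequalities of Pinsker and Cauchy–Schwarz now give

$$
e_r\le r\sqrt{r(2b+\log m)/m}\le\sqrt{17/1024}<1/6.
$$

Given $\Pi_r$, the sign $u_r$ is independent of the input of the party that does not hold $\varphi_r$. Any permitted guess thus succeeds with probability at most $\frac12+e_r$. ∎

### The Network

The state of a token is $(a,\xi,e,G,t)$, where

$$
a,t\in[-1,1],\quad\xi\in[-1,1]^{d+1},\quad e=(e_i^\pm)\in[0,1]^{2(d+2)},\quad G\in[-1,1]^{d+2}.
$$

The layer has $d+2$ cross-attention heads. Head $i$ takes $\xi_i$ from the query token. From the key token it takes $a$ and the value $(1,G_i)$. Its kernel is

$$
e^{\xi_ia}\qquad\text{or}\qquad\langle(2+\xi_i,2-\xi_i),(2+a,2-a)\rangle=8+2\xi_ia.
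$$

Put $\chi(s)=\tanh s$ in the first case and $\chi(s)=s/4$ in the second. In both cases $\chi([-1,1])$ contains $[-\frac14,\frac14]$. The last head uses the constant query $\xi_{d+2}=\chi^{-1}(1/4)$.

Let $o_i$ be the normalized output of head $i$. The feed-forward part leaves $a,\xi,e$ unchanged and computes

$$
\begin{aligned}
w&=\mathrm{clip}_{[0,1]}(o_1+\dots+o_{d+1}),\\
G_i&\leftarrow\mathrm{ReLU}(w+e_i^+-1)-\mathrm{ReLU}(w+e_i^--1),\\
t&\leftarrow\mathrm{clip}_{[-1,1]}(2t+o_{d+2}).
\end{aligned}
$$

Clipping is expressible by ReLUs, and the state stays in its box. Initially $t=0$. Since the last query is constant, all tokens of an image have the same $t$ on every input.

We use three kinds of tokens, each with a flag $a=\pm1$. Unspecified entries of $e$ and $G$ are zero.

- A *table token* has an index $i\le d+2$, a sign $s$ and a parameter $y\in\Omega$. It has $e_i^{sa}=1$. Its $\xi$ is given by $\chi(\xi)=(1,y)/(4d+4)$, coordinatewise.
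- A *start token* has an index $i\le d+1$ and $G_i=a$.
- A *blank token* has $e=0$ and $G=0$.

For the last two kinds, $\xi$ is irrelevant.

One ReLU embedding of $[0,1]^d$ produces all these tokens. Assign disjoint closed intervals of $x_1$ to the finitely many combinations of kind, index, sign and flag. On each interval, let $a,e,G$ take the required constant values and let $\xi_{d+1}$ run linearly through $[-1,1]$. Interpolate linearly between the intervals. Let $\xi_1=\chi^{-1}(1/(4d+4))$, and let $\xi_i=2x_i-1$ for $2\le i\le d$.

The embedding and the layer depend only on $d$ and the kernel. Hence $\mathcal M_L$ is $\Lambda$-regular with $\Lambda$ independent of $L$.

### The Images

Let $R=\lceil(rm)^{1/d}\rceil$, and take $U_0,\dots,U_{r-1}$ to be disjoint subsets of $\mathcal G$. Define $F^I:\mathcal G\to[-1,1]^{d+2}$ as follows. If $I$ holds $\varphi_j$ and $u\in U_{j-1}$, put

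$$
F^I(u)=\begin{cases}(\varphi_j(u),1,0),&j<r,\\ (0,\dots,0,\varphi_r(u)),&j=r.\end{cases}
$$

Put $F^I=0$ elsewhere. Apply Lemma 6 to coordinate $i$ of $F^I$ to obtain $\sigma^I_i$.

Let $\gamma=1/(2d+4)$. For each atom of $\sigma_i^I$, at a point $y$ and with signed mass $\varsigma$, give image $I$ a table token with index $i$, the sign of $\varsigma$, parameter $y$ and mass $\gamma|\varsigma|$. For each $i\le d+1$, give image $B$ a start token with index $i$ and mass $\gamma\,(u_0,1)_i$. The total mass of each image is at most one, and blank tokens take the rest. Finally, split every mass equally between the two flags.

Each party can build its image from its own input. Each image has $O(R^d)=O(r^5b)$ tokens.

### The Dense Computation

At every layer, the two flagged copies of a token have opposite vectors $G$. Let $V^I=\int aG\,d\mu_I$ at the current layer, and let $J$ be the other image. Summing over the two flags shows that a token of $I$ receives

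$$
o_i=\chi(\xi_i)\,V^J_i.
$$

After an update, a table token of index $i$ has $aG_i=sw$. All other entries of $G$, in all tokens, are zero.

Suppose that $V^J=\beta\,(u,1,0)$ with $u\in\mathcal G$ and $0\le\beta\le1$. Since $\rho_y(u)\le2d+1$, a table token of $I$ computes $w=\beta\rho_y(u)/(4d+4)$. By Lemma 6, after the layer,

$$
V^I=\beta\,\delta\,F^I(u),\qquad\delta=\frac{\gamma\delta_0}{4d+4}\ge c\,(r^5b)^{-\alpha}.
$$

If instead the first $d+1$ coordinates of $V^J$ vanish, then $V^I=0$ after the layer.

Initially $V^B=\gamma(u_0,1,0)$ and $V^A=0$. After layer $j<r$, the holder of $\varphi_j$ therefore has $V=\gamma\delta^j(u_j,1,0)$, and the other image has $V=0$. After layer $r$, the holder of $\varphi_r$ has $V=(0,\dots,0,\gamma\delta^ru_r)$.

Layer $r+1$ writes $t=\gamma\delta^ru_r/4$ into the other image. From then on both vectors $V$ vanish, and each layer doubles $t$ up to clipping. Its final value is

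$$
u_r\cdot\min\{1,\ 2^{L-r-3}\gamma\delta^r\}.
$$

After decreasing $c$, its magnitude is at least (3). An estimate with smaller error reveals $u_r$. By Lemma 7, the error is at least (3) with probability at least $1/3$ over the random images and the seed. Some fixed image pair therefore has this property. This proves Theorem 3. ∎

*Proof of Corollary 1.* Turn a selector into a protocol. Publish the $p$-bit roundings in the first $r-1$ rounds, and a $p'$-bit rounding, with $p'\ge p$, in the last. Run the matcher on the last two messages. The messages have $b=O(np')$ bits. By (2) and Lemma 1, the last rounding changes the states by at most $C^Ln2^{-p'}$.

For (a), take $p'=O(\log n)$ so large that this change is at most $n^{-r\alpha-1}$. For large $n$, this is less than half of (3). The selector then has error $\Omega((n\log n)^{-r\alpha})$ with probability at least $1/3$.

For (b), we may assume $n\le4^L$, since $\alpha>\frac12$. Take $p'=p+O(L)$ so that the change is at most $\frac12$. If (3) equaled one, the expected error would be at least $\frac16$ on some pair. Hence $(r^5b)^\alpha>c\,2^{L/r}$, and $b=O(n(p+L))$ gives the claim. ∎

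## References

[1] Y. Fan and R. Lang, "Transferring between sparse and dense matching via probabilistic reweighting," arXiv:2503.01472, 2025.

[2] P.-E. Sarlin, D. DeTone, T. Malisiewicz, and A. Rabinovich, "SuperGlue: Learning feature matching with graph neural networks," *CVPR*, 2020.

[3] P. Lindenberger, P.-E. Sarlin, and M. Pollefeys, "LightGlue: Local feature matching at light speed," *ICCV*, 2023.

[4] J. Sun, Z. Shen, Y. Wang, H. Bao, and X. Zhou, "LoFTR: Detector-free local feature matching with Transformers," *CVPR*, 2021.

[5] P. Lindenberger, P.-E. Sarlin, O. Miksik, and M. Pollefeys, "FlexGlue: Sparse-to-dense feature matching and visual disambiguation," arXiv:2610.32976, 2026.

[6] X. Zhu, Z. Zhang, and W. Cheng, "MFilter: Pair-conditioned keypoint matchability for lightweight sparse matching," arXiv:2611.37076, 2026.

[7] L. Bohbot, C. Letrouit, G. Peyré, and F.-X. Vialard, "Token sample complexity of attention," arXiv:2512.10656, 2025.

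[8] E. Liberty, A. Andoni, and E. Kleiner, "Nearly optimal attention coresets," arXiv:2605.05602, 2026.

[9] O. I. Cohen, "Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions," arXiv:2609.06327, 2026.

[10] T. Schröder and L. Mackey, "WildCat: Near-linear attention in theory and practice," arXiv:2602.10056, 2026.

[11] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone, "The risk of KV cache compression," arXiv:2607.01520, 2026.

[12] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[13] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[14] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[15] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

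[16] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

[17] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," arXiv:1605.07689, 2016.

[18] J.-L. Lions, Y. Maday, and G. Turinici, "Résolution d'EDP par un schéma en temps pararéel," *C. R. Acad. Sci. Paris Sér. I*, vol. 332, 2001.

[19] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[20] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.

[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[22] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, vol. 29, 2020.

[23] C. Sanford, D. Hsu, and M. Telgarsky, "Transformers, parallel computation, and logarithmic depth," arXiv:2402.09268, 2024.

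[24] L. Chen, B. Peng, and H. Wu, "Theoretical limitations of multi-layer Transformer," arXiv:2412.02975, 2024.

[25] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[26] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.
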